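# Beyond Smooth Surrogates: Finite Surrogate Regret for Structured Hinge and SPO+ Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online structured prediction is usually analyzed by comparing the learner's task loss with the surrogate loss of the best model in hindsight. For several smooth surrogates, the difference stays bounded as the horizon grows. For the structured hinge loss, and for its extension SPO+ to arbitrary linear costs, known bounds grow with the horizon, the comparator's loss, or the number of feasible decisions. We remove all three dependences. We first show that any distribution over forecasts yields a decision whose regret is below the average clipped surrogate loss by a constant multiple of that loss's mean absolute deviation. The decision randomizes between a sampled plug-in solution and a *consensus vertex*. We then show that this single margin pays for aggregation at all scales of a model class. For every Lipschitz class with $D$ parameters and radius $B$, the resulting surrogate regret is $O(D\log(1+B))$, under adversarial costs and arbitrary, time-varying feasible polytopes. A matching lower bound holds with only two decisions and a comparator of zero loss. We also obtain an entropy-integral bound for general classes, high-probability guarantees, and an oracle-efficient algorithm for linear models with surrogate regret $O(1+D\log(1+BT))$.

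## 1 Introduction

Many learning systems choose a path, a matching, or a parse tree by optimizing a predicted objective. The quality of that choice is discontinuous in the prediction, so models are trained and compared through convex upper bounds. The standard bound in structured prediction is the margin-rescaled hinge loss (Taskar, Guestrin, and Koller 2003; Tsochantaridis et al. 2005). In contextual linear optimization it is SPO+ (Elmachtoub and Grigas 2022), which also allows a different cost vector for each example.

The corresponding online performance measure is *surrogate regret*: the learner's cumulative task loss minus the cumulative surrogate loss of the best model. Subgradient methods give $O(\sqrt T)$ over $T$ rounds (Ratliff, Bagnell, and Zinkevich 2007). Van der Hoeven (2020) observed that a randomized decision can have task loss well below its surrogate loss, and that this *surrogate gap* can absorb the cost of learning. For $K$-class classification, the result is a bound independent of $T$ and linear in $K$. Sakaue et al. (2024) extended finite surrogate regret to structured outputs with a fixed task loss and smooth Fenchel–Young surrogates.

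This argument encounters an obstacle for the hinge loss. With $K$ labels and the zero forecast, the hinge loss is one, while every randomized decision errs with probability at least $1-1/K$ on some label. The gap is only $1/K$, and $K$ is typically exponential in a structured problem. Example-dependent costs add a second difficulty: they can be arbitrarily small, so there is no fixed margin at which to randomize. The following question has therefore remained open, to our knowledge: *Do max-margin losses admit surrogate regret that is independent of both the horizon and the number of decisions?*

We answer it affirmatively for every bounded, Lipschitz, finite-dimensional model class, and determine the optimal bound. Our approach measures the gap of a distribution over forecasts. Exponential weights pays for learning only when its forecasts incur different losses. We show that whenever they do, a suitable decision gains a proportional amount.

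We make three contributions.

- **A surrogate gap for ensembles.** We give an explicit decision rule whose gap is one third of a mean absolute deviation of the clipped SPO+ loss. The constant is the same for every feasible polytope.

- **Optimal finite surrogate regret.** We prove that this gap covers the cost of exponential weights on an entire hierarchy of covers. For $D\ge2$ parameters and radius $B$, the worst-case minimax surrogate regret is
$$\Theta\bigl(\min\{T\min(1,B),\ D\log(1+B)\}\bigr).$$
Arbitrary misspecification thus leaves the realizable rate unchanged.

- **Efficient decisions and limits.** Under a log-concave ensemble, one optimization call at an estimated mean gives an adequate consensus vertex. This yields an oracle-efficient learner at the price of a logarithm in $T$. We also show that randomization, cost feedback, and dependence on the dimension are needed.

## 2 Related Work

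**Surrogate regret in online prediction.** Comparisons between task loss and hinge loss underlie the structured perceptron and passive-aggressive algorithms (Collins 2002; Crammer et al. 2006). Finite bounds with leading coefficient one were obtained for multiclass classification by van der Hoeven (2020) and van der Hoeven, Fusco, and Cesa-Bianchi (2021), and for smooth structured surrogates by Sakaue et al. (2024). These methods decode a single iterate, and their bounds depend on the norm of the comparator. For the hinge loss, a bound in terms of the norm alone must grow with $K$ (Proposition 3).

**Predict-then-optimize learning.** El Balghiti et al. (2023) prove generalization bounds of order $n^{-1/2}$ for decision regret. Hu, Kallus, and Mao (2022) obtain faster rates under correct specification and a margin condition. Liu and Grigas (2021) relate excess SPO+ risk to excess decision risk under symmetric noise. Max-margin losses are not Fisher consistent in general (Nowak-Vila, Rudi, and Bach 2022; Fei and Luo 2026). Our benchmark is the surrogate loss itself, and we make no distributional assumption. Zhao, Jiang, and Qi (2026) bound the regret of an arbitrary decision by an SPO+ threshold and two predicted gaps. We use that inequality, restated in (2).

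**Aggregation and chaining.** Mix losses and their telescoping property come from the aggregating algorithm (Vovk 1998). Neu and Zhivotovskiy (2020) and van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2022) obtain fast rates by cancelling the variance term of an online learner against a gain from the decision rule. Hierarchical aggregation appears in Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015), and horizon-free bounds for realizable regression are studied by Attias et al. (2023). Our efficient learner uses continuous exponential weights, as do Foster et al. (2018), and a centroid argument related to that of Gollapudi et al. (2021). The new ingredients are the ensemble gap and a chaining inequality that charges every scale to one absolute deviation.

## 3 Problem Setup and Ensemble Decisions

### 3.1 Online Decisions and Surrogate Regret

In round $t$, the learner observes a context $z_t$, which determines a finite set $\mathcal V(z_t)$ of feasible vectors. We call its elements vertices. The learner draws a decision $V_t\in\mathcal V(z_t)$. It then observes a cost vector $c_t$ and a minimizer $v_t^*$ of $c_t^\top v$ over that set. The environment may depend on the entire past, but not on the learner's randomness in the current round.

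Suppressing the round index, write
$$\operatorname{Reg}(v,c):=c^\top(v-v^*).$$
Our only assumption on costs is the normalization $\operatorname{Reg}(v,c)\le1$ for all $v\in\mathcal V$. The SPO+ loss of a forecast $\hat c$ is
$$s(\hat c,c):=\max_{v\in\mathcal V}\,(c-2\hat c)^\top(v-v^*).$$
It is nonnegative and convex in $\hat c$. For a class $\mathcal F$ of maps from contexts to forecasts, the surrogate regret is
$$\mathcal R_T:=\sum_{t=1}^T\operatorname{Reg}(V_t,c_t)-\inf_{f\in\mathcal F}\sum_{t=1}^Ts(f(z_t),c_t).$$

Structured prediction is a special case. Let $\mathcal V$ consist of basis vectors indexed by outputs, let $c$ list the task losses against the correct output, and let $-2\hat c$ list the model's scores. Then $s$ is the margin-rescaled structured hinge loss. Our bounds do not depend on the dimension of this representation.

The loss $s$ is $1$-Lipschitz in the seminorm
$$\|\hat c\|_{\mathcal V}:=\max_{v,v'\in\mathcal V}2\hat c^\top(v-v').$$
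We equip $\mathcal F$ with $\rho(f,g):=\sup_z\|f(z)-g(z)\|_{\mathcal V(z)}$, and let $N(u)$ be the smallest size of a $u$-cover of $\mathcal F$ by its own elements. A *$(D,B)$-class* has the form $\{f_\theta:\theta\in\Theta\}$, where $\Theta$ lies in a ball of radius $B$ for some norm on $\mathbb R^D$ and $\rho(f_\theta,f_{\theta'})\le\|\theta-\theta'\|$. The parametrization need not be linear.

### 3.2 Predicted Gaps and Consensus Vertices

Let $\hat v(\hat c)$ minimize $\hat c^\top v$ over $\mathcal V$, with ties broken by a fixed order. Define the predicted gap
$$\Delta_{\hat c}(v):=2\hat c^\top(v-\hat v(\hat c))\ge0.\tag{1}$$
Evaluating the maximum that defines $s$ at any $v$ gives
$$\operatorname{Reg}(v,c)\le s(\hat c,c)+\Delta_{\hat c}(v)-\Delta_{\hat c}(v^*).\tag{2}$$
We work with the clipped quantities $\bar s:=\min(s,2)$ and $\bar\Delta:=\min(\Delta,1)$.

Let $p$ be a distribution over forecasts. For $\alpha\ge1$, call $v^\circ$ an *$\alpha$-consensus vertex* for $p$ if
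$$\mathbb E_p\bar\Delta_{\hat c}(v^\circ)\le\alpha\min_{v\in\mathcal V}\mathbb E_p\bar\Delta_{\hat c}(v).$$
A $1$-consensus vertex always exists, and finding one requires no knowledge of $c$.

Set $\gamma:=1/(1+2\alpha)$. The *consensus rule* plays $v^\circ$ with probability $\gamma$. Otherwise, it draws $\hat c\sim p$ and plays $\hat v(\hat c)$.

**Theorem 1 (Ensemble surrogate gap).** *For every cost vector, the decision $V$ of the consensus rule satisfies*
$$\mathbb E\operatorname{Reg}(V,c)\le\mathbb E_p\bar s(\hat c,c)-\gamma\,\mathbb E_p\bigl|\bar s(\hat c,c)-\operatorname{Reg}(v^\circ,c)\bigr|.\tag{3}$$
*Consequently, with $\eta=\gamma/2$,*
$$\mathbb E\operatorname{Reg}(V,c)\le-\frac1\eta\log\mathbb E_p\,e^{-\eta s(\hat c,c)}.\tag{4}$$

The two parts of the rule compensate for each other. By (2), the consensus vertex can be worse than a forecast's surrogate loss only by its predicted gap under that forecast. If these gaps are large on average, so are those of the hindsight optimum. The sampled decision then gains through the last term of (2).

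Taking $\alpha=1$ and applying exponential weights in (4) gives $\mathbb E\mathcal R_T\le6\log|\mathcal F|$ for every finite class, even with unbounded forecasts. All proofs appear in the appendix.

## 4 Aggregation and Minimax Surrogate Regret

A single cover of an infinite class needs resolution of order $1/T$, which introduces a logarithm of the horizon. We first remove that logarithm by aggregating across scales. We then give an efficient algorithm and establish lower bounds.

### 4.1 Hierarchical Aggregation

Consider a finite rooted tree whose leaves all have depth $J$. Put
$$h_j:=2^{2-j},\qquad \eta_j:=\frac1{28h_j}.$$
In each round, every leaf $a$ receives a loss $L_{a,t}$. A node $a$ of depth $j-1$ assigns weights to its children $b$ and receives their mix loss:
$$w_{a,t}(b)\propto\exp\Bigl(-\eta_j\sum_{\tau<t}L_{b,\tau}\Bigr),\qquad
L_{a,t}:=-\frac1{\eta_j}\log\sum_bw_{a,t}(b)e^{-\eta_jL_{b,t}}.\tag{5}$$
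Descending from the root according to these weights defines a distribution $p_t$ over leaves. It is available before the losses of round $t$ are revealed.

**Proposition 1 (One deviation pays for all scales).** *Suppose that, for each $j$, the round-$t$ losses of the leaves below any node of depth $j-1$ lie in an interval of length $h_j$. Then, for every $r\in\mathbb R$,*
$$L_{\mathrm{root},t}\ge\mathbb E_{a\sim p_t}L_{a,t}-\frac16\,\mathbb E_{a\sim p_t}|L_{a,t}-r|.\tag{6}$$

The coefficient in (6) does not grow with the depth, although every level uses a learning rate inversely proportional to its range. Theorem 1 supplies the required deviation term. Applying the consensus rule to a tree of covers gives our main upper bound.

**Theorem 2 (Entropy-integral bound).** *Fix $\varepsilon\in(0,1/8]$ with $N(\varepsilon)<\infty$, and set*
$$U:=4\varepsilon T+448\int_\varepsilon^{1/4}\log N(u)\,du.$$
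*There is a learner such that, against every environment, $\mathbb E\mathcal R_T\le U$ and*
$$\mathbb P\{\mathcal R_T>U+16\log(1/\delta)\}\le\delta\qquad\text{for all }\delta\in(0,1).$$

**Corollary 1 (Finite surrogate regret).**

1. *For every $(D,B)$-class and every $T$, some learner has $\mathbb E\mathcal R_T\le1800\,D\log(1+B)$.*
2. *If $\log N(u)=O(u^{-q})$, the attainable surrogate regret is $O(1)$ for $q<1$, $O(\log T)$ for $q=1$, and $O(T^{1-1/q})$ for $q>1$.*
3. *Given $n$ i.i.d. examples and a $(D,B)$-class, one can construct a randomized policy $\hat\pi$ with*
$$\mathbb E\operatorname{Reg}(\hat\pi(z),c)\le\inf_{f\in\mathcal F}\mathbb E\,s(f(z),c)+\frac{1800\,D\log(1+B)}n.$$

The last inequality has leading coefficient one and a $1/n$ remainder. It requires no margin condition, symmetry, or correct specification. We have not optimized the numerical constants.

### 4.2 Oracle-Efficient Decisions

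The learner of Theorem 2 enumerates covers and minimizes a clipped gap over all vertices. For linear models, both operations can be avoided. Let $f_\theta(z)=\Phi(z)\theta$, where $\theta$ ranges over the Euclidean ball of radius $B$ and $\|\Phi(z)\theta\|_{\mathcal V(z)}\le\|\theta\|_2$.

**Proposition 2 (Consensus from an approximate mean).** *Let $\theta$ have a log-concave distribution. Suppose that $\tilde\theta$ satisfies*
$$|u^\top(\tilde\theta-\mathbb E\theta)|\le\tfrac1{10}\sqrt{\operatorname{Var}(u^\top\theta)}\qquad\text{for all }u\in\mathbb R^D.\tag{7}$$
*Then $\hat v(\Phi\tilde\theta)$ is a $21$-consensus vertex for the law of $\Phi\theta$.*

The efficient learner maintains the log-concave density
$$p_t(\theta)\propto\exp\Bigl(-\frac1{100}\sum_{\tau<t}s(\Phi(z_\tau)\theta,c_\tau)\Bigr)$$
on the ball. With probability $1/50$, it lets $\theta_t$ be the average of $100DT$ independent samples from $p_t$. Otherwise, it lets $\theta_t$ be one sample. It then plays $\hat v(\Phi(z_t)\theta_t)$.

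**Theorem 3 (Oracle-efficient surrogate regret).** *This learner satisfies*
$$\mathbb E\mathcal R_T\le100\,D\log(1+BT)+4.$$
*The bound remains valid when each sample is drawn within total variation distance $1/(101DT^2)$ of $p_t$.*

Evaluating the unnormalized density takes one linear optimization per past round. In structured prediction, these are the usual loss-augmented inference calls. Log-concave sampling (Lovász and Vempala 2006) therefore implements the learner with a number of oracle calls polynomial in $D$, $T$, and $\log(2+B)$.

### 4.3 Matching Lower Bounds

**Theorem 4 (Minimax rate).** *There is an absolute constant $\kappa>0$ with the following property. For all $D\ge2$, $B>0$, and $T\ge1$, there is a linear $(D,B)$-class with two feasible decisions on which every learner can be forced to incur*
$$\mathbb E\mathcal R_T\ge\kappa\min\{T\min(1,B),\ D\log(1+B)\},$$
*while some model has zero surrogate loss. Conversely, this rate is attainable up to an absolute constant for every $(D,B)$-class.*

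The exponent $1-1/q$ in Corollary 1 is also optimal, as we verify for Hölder classes in the appendix. The next result shows that the other features of the guarantee are needed.

**Proposition 3 (Limits of finite surrogate regret).**

1. *If the comparator's loss is multiplied by a fixed $\lambda<1$, linear regret is unavoidable for some class containing a single model.*
2. *There is a linear $(2,1)$-class on which every deterministic vertex-valued learner can be forced to incur $\mathcal R_T\ge\sqrt T$.*
3. *If the learner observes $v_t^*$ but not $c_t$, there is a linear $(2,1)$-class on which it can be forced to incur $\mathbb E\mathcal R_T\ge\sqrt T/4-1$.*
4. *With $K$ decisions and a Euclidean unit ball of unrestricted dimension, the worst-case surrogate regret over all horizons is $\Omega(K)$.*

## 5 Conclusion

Structured hinge and SPO+ losses admit finite surrogate regret with no dependence on the number of decisions. A single forecast may have almost no surrogate gap, but an ensemble has a gap proportional to the dispersion of its losses. That gap pays for aggregation at every scale and yields the minimax rate for Lipschitz parametric classes. Our horizon-free learner is not computationally efficient, and our efficient learner retains a factor of $\log T$. Whether both properties can be achieved together remains open.

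## A Proofs and Further Analysis

We use two elementary facts. Let $X$ take values in an interval of length $h$. For every $r\in\mathbb R$,
$$\operatorname{Var}(X)=\mathbb E[(X-\mathbb EX)(X-r)]\le h\,\mathbb E|X-r|.\tag{8}$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have
$$\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2\operatorname{Var}(X)\qquad\text{whenever }|\lambda|h\le1.\tag{9}$$
We write $x_+:=\max(x,0)$ and $x_-:=(-x)_+$.

### A.1 Upper Bounds

**The ensemble gap.**

*Proof of Theorem 1.* Put
$$r:=\operatorname{Reg}(v^\circ,c),\qquad M:=\mathbb E_p|\bar s-r|,\qquad Q:=\mathbb E_p(r-\bar s)_+.$$
Apply (2) with $v=\hat v(\hat c)$. Because $\operatorname{Reg}\le1$ and $\bar\Delta\le1$, clipping preserves the inequality:
$$\operatorname{Reg}(\hat v(\hat c),c)+\bar\Delta_{\hat c}(v^*)\le\bar s.\tag{10}$$
Applying (2) with $v=v^\circ$ gives $r-s\le\Delta_{\hat c}(v^\circ)$. Since $r\le1$ and $s\ge0$, it follows that $(r-\bar s)_+\le\bar\Delta_{\hat c}(v^\circ)$. The consensus property now yields
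$$Q\le\alpha\,\mathbb E_p\bar\Delta_{\hat c}(v^*).\tag{11}$$

By (10) and (11), the sampled decision has expected regret at most $\mathbb E_p\bar s-Q/\alpha$. The identity $x=2x_+-|x|$ shows that the consensus vertex has regret $r=\mathbb E_p\bar s+2Q-M$. Hence
$$\mathbb E\operatorname{Reg}(V,c)\le\mathbb E_p\bar s-\gamma M+\Bigl(2\gamma-\frac{1-\gamma}\alpha\Bigr)Q.$$
The last coefficient vanishes for $\gamma=1/(1+2\alpha)$, proving (3).

Finally, $\bar s\in[0,2]$ and $\bar s\le s$. Equations (8) and (9) give
$$-\frac1\eta\log\mathbb E_pe^{-\eta s}\ge\mathbb E_p\bar s-\eta\operatorname{Var}_p(\bar s)\ge\mathbb E_p\bar s-2\eta M.$$
Taking $\eta=\gamma/2$ proves (4). ∎

**Aggregation across scales.**

*Proof of Proposition 1.* Suppress $t$ and define the Huber function
$$\psi_h(x):=\begin{cases}x^2/(4h),&|x|\le2h,\\ |x|-h,&|x|>2h.\end{cases}$$
It is convex and $1$-Lipschitz, with $0\le\psi_h(x)\le|x|$. The difference $\psi_{h/2}-\psi_h$ equals $x^2/(4h)$ for $|x|\le h$. It increases from $h/4$ to $h/2$ as $|x|$ goes from $h$ to $2h$, and is constant afterwards.

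Let $X$ take values in an interval of length $h$, with mean $\mu$ and variance $\sigma^2$. We claim that
$$\mathbb E\psi_{h/2}(X)\ge\psi_h(\mu)+\frac{\sigma^2}{4h}.\tag{12}$$
If all values of $X$ lie in $[-2h,2h]$, the right-hand side equals $\mathbb E\psi_h(X)$, and the claim follows. Otherwise, all values satisfy $|X|>h$. Jensen's inequality then gives $\mathbb E\psi_{h/2}(X)\ge\psi_h(\mu)+h/4$, which suffices because $\sigma^2\le h^2$.

Set $g_j(x):=x-\psi_{h_j}(x)/6$. Consider a node $a$ of depth $j-1$, and let $X=L_b-r$ for a child $b\sim w_a$. Each mix loss lies between the smallest and largest leaf loss below it. Thus $X$ takes values in an interval of length $h_j$, and (12) gives
$$\mathbb Eg_{j+1}(X)\le g_j(\mu)-\frac{\sigma^2}{24h_j}.$$
By Jensen's inequality and (9), $L_a-r\in[\mu-\eta_j\sigma^2,\mu]$. Since $g_j$ is $7/6$-Lipschitz,
$$g_j(L_a-r)\ge g_j(\mu)-\tfrac76\eta_j\sigma^2=g_j(\mu)-\frac{\sigma^2}{24h_j}.$$
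Therefore $g_j(L_a-r)\ge\sum_bw_a(b)\,g_{j+1}(L_b-r)$. Iterating from the root to the leaves yields
$$L_{\mathrm{root}}-r\ge g_1(L_{\mathrm{root}}-r)\ge\mathbb E_{a\sim p}\,g_{J+1}(L_a-r)\ge\mathbb E_{a\sim p}\Bigl[L_a-r-\tfrac16|L_a-r|\Bigr].$$
This is (6). ∎

*Proof of Theorem 2.* Let $\varepsilon_j:=h_j/8=2^{-j-1}$, and choose $J\ge1$ with $\varepsilon_{J+2}<\varepsilon\le\varepsilon_{J+1}$. Take a minimum $\varepsilon_j$-cover as the nodes of depth $j$. Attach the nodes of depth one to a root. For $j\ge2$, attach each node of depth $j$ to a node of depth $j-1$ within distance $\varepsilon_{j-1}$. Delete nodes that lie on no path from the root to depth $J$.

Give leaf $f$ the loss $\bar s(f(z_t),c_t)$. All leaf losses lie in $[0,2]$, an interval of length $h_1$. For $j\ge2$, every leaf below a node of depth $j-1$ is within distance $2\varepsilon_{j-1}$ of that node. Their losses therefore span at most $4\varepsilon_{j-1}=h_j$, so Proposition 1 applies.

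The learner uses the consensus rule with $\alpha=1$ for the law of $f(z_t)$ under $f\sim p_t$. Let $r_t$, $M_t$, and $Q_t$ be as in the proof of Theorem 1. Equations (3) and (6) give
$$\mathbb E_t\operatorname{Reg}(V_t,c_t)\le\mathbb E_{p_t}\bar s-\frac{M_t}3\le L_{\mathrm{root},t}-\frac{M_t}6,\tag{13}$$
where $\mathbb E_t$ averages only over the learner's draw in round $t$.

For a node $a$ of depth $j-1$ with $k$ children, the mix losses in (5) telescope:
$$\sum_tL_{a,t}=-\frac1{\eta_j}\log\Bigl(\frac1k\sum_be^{-\eta_j\sum_tL_{b,t}}\Bigr)\le\min_b\sum_tL_{b,t}+\frac{\log N(\varepsilon_j)}{\eta_j}.$$
Any $f\in\mathcal F$ is within $\varepsilon_J<4\varepsilon$ of some leaf. Applying the last inequality along the path to that leaf gives
$$\sum_tL_{\mathrm{root},t}-\sum_ts(f(z_t),c_t)\le4\varepsilon T+224\sum_{j=1}^J\varepsilon_j\log N(\varepsilon_j)\le U.\tag{14}$$
The final step uses $\varepsilon_j\log N(\varepsilon_j)\le2\int_{\varepsilon_{j+1}}^{\varepsilon_j}\log N(u)\,du$. Inequality (14) holds for every sequence and every $f$. Together with (13), it proves $\mathbb E\mathcal R_T\le U$.

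For the tail bound, we dominate the realized regret by a variable of small variance. Put
$$\beta_t:=Q_t/\mathbb E_{p_t}\bar\Delta_{\hat c}(v_t^*),$$
with $0/0:=0$. By (11), $\beta_t\in[0,1]$. Define $Y_t:=r_t$ when the rule selects the consensus vertex, and
$$Y_t:=\bar s(\hat c,c_t)-\beta_t\bar\Delta_{\hat c}(v_t^*)$$
when it samples $\hat c$. By (10), $\operatorname{Reg}(V_t,c_t)\le Y_t\le2$. Moreover,
$$\mathbb E_tY_t=\frac{r_t}3+\frac23(\mathbb E_{p_t}\bar s-Q_t)=\mathbb E_{p_t}\bar s-\frac{M_t}3,\qquad
\mathbb E_t|Y_t-r_t|\le\frac23(M_t+Q_t)\le\frac{4M_t}3.$$
By (8), the conditional variance of $Y_t$ is at most $8M_t/3$. Equation (9) and the second inequality in (13) now give
$$\log\mathbb E_t\exp\Bigl(\frac{Y_t-L_{\mathrm{root},t}}{16}\Bigr)\le-\frac{M_t}{96}+\frac{8M_t}{3\cdot256}=0.$$
The product of these exponentials has expectation at most one. By Markov's inequality,
$$\sum_t(Y_t-L_{\mathrm{root},t})\le16\log(1/\delta)$$
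with probability at least $1-\delta$. Combining this with (14) completes the proof. ∎

*Proof of Corollary 1.* For a $(D,B)$-class, the volumetric bound gives $N(u)\le(1+2B/u)^D$, and $N(u)=1$ for $u\ge2B$. If $B\le1$, the entropy integral is at most
$$D\int_0^{2B}\log(1+2B/u)\,du=4DB\log2\le4D\log(1+B).$$
If $B\ge1$, it is at most
$$D\int_0^1\log(3B/u)\,du=D(1+\log(3B))\le4D\log(1+B).$$
Taking $\varepsilon=\min\{1/8,\log(1+B)/T\}$ proves the first assertion.

For the second, take $\varepsilon=T^{-1/q}/8$ and integrate $u^{-q}$.

For the third, run the learner on the $n$ examples and return the decision rule of a uniformly random round. The rule of round $t$ is independent of example $t$. The returned policy therefore has expected regret $n^{-1}\sum_t\mathbb E\operatorname{Reg}(V_t,c_t)$. Apply the first assertion and compare with any fixed $f$. ∎

**Log-concave ensembles.**

We use the following facts about a real log-concave variable $X$ with standard deviation $\sigma>0$ (Lovász and Vempala 2007, Lemmas 5.4 and 5.5). Its density is at most $1/\sigma$, and $\mathbb P\{X\le\mathbb EX\}\ge1/e$.

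*Proof of Proposition 2.* Let $v^\circ=\hat v(\Phi\tilde\theta)$, fix $v\in\mathcal V$, and put
$$X(\theta):=2(\Phi\theta)^\top(v^\circ-v)=\Delta_{\Phi\theta}(v^\circ)-\Delta_{\Phi\theta}(v).$$
This linear function of $\theta$ has a log-concave law. Let $\sigma$ be its standard deviation. Since $X(\tilde\theta)\le0$, condition (7) gives $\mathbb EX\le\sigma/10$.

If $\sigma=0$, then $X\le0$ almost surely and the required comparison with $v$ is immediate. Otherwise, for $u\ge0$,
$$\mathbb P\{X<-u\}\ge\frac1e-\frac1{10}-\frac u\sigma\ge\frac14-\frac u\sigma.$$
Set $a:=\min(1,\sigma/4)$. Integrating over $[0,a]$ gives $\mathbb E\min(X_-,1)\ge a/8$. In the other direction, $\mathbb EX_+\le\sigma/2+\sigma/10$, so
$$\mathbb E\min(X_+,1)\le\min(1,0.6\sigma)\le2.4a\le20\,\mathbb E\min(X_-,1).$$
Predicted gaps are nonnegative, so $X_-\le\Delta_{\Phi\theta}(v)$. It follows that
$$\mathbb E\bar\Delta_{\Phi\theta}(v^\circ)\le\mathbb E\bar\Delta_{\Phi\theta}(v)+\mathbb E\min(X_+,1)\le21\,\mathbb E\bar\Delta_{\Phi\theta}(v).\qquad∎$$

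*Proof of Theorem 3.* Write $s_t(\theta):=s(\Phi(z_t)\theta,c_t)$ and
$$m_t:=-100\log\mathbb E_{p_t}e^{-s_t(\theta)/100}\ge0.$$
We may imagine that the learner draws both the average $\tilde\theta$ and an independent single sample before choosing between them.

First suppose that sampling is exact, and let $\Sigma$ be the covariance of $p_t$. Then
$$\mathbb E\|\Sigma^{-1/2}(\tilde\theta-\mathbb E_{p_t}\theta)\|_2^2=\frac D{100DT}.$$
By Markov's inequality, (7) fails with probability at most $1/T$. When it holds, Proposition 2 allows us to apply Theorem 1 with $\alpha=49/2$, $\gamma=1/50$, and $\eta=1/100$. The conditional expected regret is then at most $m_t$.

Approximate sampling changes the joint law of the $100DT+1$ samples by at most $1/T$ in total variation. Since regret is at most one,
$$\mathbb E_t\operatorname{Reg}(V_t,c_t)\le m_t+2/T.$$

Let $\Theta$ be the parameter ball. Telescoping gives
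$$\sum_tm_t=-100\log\mathbb E_{\theta\sim\operatorname{Unif}(\Theta)}e^{-\sum_ts_t(\theta)/100}.$$
Fix $\theta^*\in\Theta$ and put $\lambda=1/(1+BT)$. The set $(1-\lambda)\theta^*+\lambda\Theta$ has relative volume $\lambda^D$, and $s_t(\theta)\le s_t(\theta^*)+2\lambda B$ on it. Hence
$$\sum_tm_t\le\sum_ts_t(\theta^*)+100D\log(1+BT)+2.$$
This holds for every sequence and every $\theta^*$, which proves the theorem. ∎

### A.2 Lower Bounds and Limits

Several constructions use $\mathcal V=\{0,1\}$ and a scalar cost $c\in[-1,1]$. For $c\ne0$,
$$s(\hat c,c)=\bigl(|c|-2\hat c\operatorname{sgn}(c)\bigr)_+.\tag{15}$$
If the sign of $c$ is a fresh fair coin, every learner has expected regret $|c|/2$. For linear classes we take $2f_\theta(z)=\theta^\top z$. A construction can be padded to any longer horizon with $z=0$ and $c=0$.

**The minimax rate.**

*Proof of Theorem 4.* Let $\|\theta\|_\infty\le B$ and $\|z\|_1\le1$. This defines a $(D,B)$-class.

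Suppose first that $B<8$. For $t\le\min(T,D)$, present $z_t=e_t$ and $c_t=\pm\min(1,B)$ with independent fair signs. By (15), the model with coordinates $\theta_t=c_t$ has zero loss. The learner's expected regret is $\frac12\min(T,D)\min(1,B)$, which has the required order in this range of $B$.

Now let $B\ge8$ and $k:=\lfloor\log_2(B/2)\rfloor$. Set $\theta_D=B$. For each $i<D$, start with the interval $[-B,B]$ and repeat the following step $k$ times. If the current midpoint is $\mu$, present
$$z=\tfrac12\bigl(e_i-(\mu/B)e_D\bigr)$$
and a fair cost $c\in\{-1,1\}$. Keep the upper half of the interval if $c=1$, and the lower half otherwise.

Let $\theta_i$ be the center of the final interval. It lies on the selected side of every queried midpoint, at distance at least $B2^{-k}\ge2$. Thus $c\,\theta^\top z=c(\theta_i-\mu)/2\ge1$ in each of these rounds, and the model has zero loss. Using at most the first $T$ rounds, the learner's expected regret is $\frac12\min\{T,(D-1)k\}$. This proves the lower bound.

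For the converse, Corollary 1 gives $O(D\log(1+B))$, and $\mathcal R_T\le T$ always holds. Playing the plug-in decisions of any fixed model gives $\mathcal R_T\le2BT$, by (2) and the Lipschitz property. The best of these three bounds has the stated order. ∎

**Nonparametric classes.** With two decisions, let $\mathcal F$ be the unit Hölder ball of smoothness $\beta$ on $[0,1]^m$. Its entropy is $O(u^{-q})$ with $q=m/\beta$ (Kolmogorov and Tikhomirov 1959). Suppose that $q>1$.

Place $T$ disjoint smooth bumps of width $\Theta(T^{-1/m})$ and height $a=\kappa'T^{-1/q}$. For a sufficiently small constant $\kappa'=\kappa'(m,\beta)$, every signed sum of the bumps belongs to $\mathcal F$. Present their centers with independent fair costs $\pm a$. By (15), some model has zero loss, while every learner has expected regret $aT/2=\Omega(T^{1-1/q})$. This matches Corollary 1.

**Coefficient, randomization, feedback, and dimension.**

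*Proof of Proposition 3.* For the first assertion, use $K$ labels with zero–one costs, uniformly random correct labels, and the zero forecast. Its surrogate loss is one per round, whereas the learner's expected regret is $1-1/K$. Choose $K>1/(1-\lambda)$.

For the second, use two decisions and the Euclidean unit ball in $\mathbb R^2$. Put $S_t:=\sum_{\tau\le t}c_\tau z_\tau$. Choose a unit vector $z_t\perp S_{t-1}$, and choose $c_t\in\{-1,1\}$ so that the deterministic learner is wrong. Then $\|S_T\|_2=\sqrt T$. By (15), the model $\theta=S_T/\|S_T\|_2$ has total loss $T-\sqrt T$, while the learner has total regret $T$.

For the third, use $2T$ basis vectors as decisions. Give half of them type $\chi(v)=1$ and the rest type $\chi(v)=-1$. For $\theta$ and $z$ in the Euclidean unit ball of $\mathbb R^2$, let
$$2f_\theta(z)_v=\chi(v)\,\theta^\top z/4.$$
We first construct a deterministic feedback sequence, starting from $S_0=0$. Choose a unit vector $z_t\perp S_{t-1}$. The contexts and feedback fixed so far determine the marginal law of $V_t$. Put $a_t:=\mathbb E\chi(V_t)$, and choose a type $\chi_t$ with $|a_t-\chi_t|\ge1$. Let $v_t^*$ be a decision of that type with $\mathbb P\{V_t=v_t^*\}\le1/T$, and set
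$$S_t:=S_{t-1}+(a_t-\chi_t)z_t.$$
Then $\|S_T\|_2\ge\sqrt T$.

Now put $\theta^*:=S_T/\|S_T\|_2$. In round $t$, give $v_t^*$ cost zero and every other decision $v$ cost $1/2+\chi(v)\theta^{*\top}z_t/4$. These costs are consistent with the feedback and are fixed before the learner is run. The loss of $\theta^*$ in round $t$ is $1/2+\chi_t\theta^{*\top}z_t/4$. The learner's expected regret is at least $1/2+a_t\theta^{*\top}z_t/4-1/T$. Summing the differences gives
$$\mathbb E\mathcal R_T\ge\theta^{*\top}S_T/4-1\ge\sqrt T/4-1.$$

For the fourth, use zero–one costs and independent uniform labels $y_t\in\{1,\ldots,K\}$. Let $\theta$ range over the Euclidean unit ball of $\mathbb R^{T\times K}$, and put $2f_\theta(z_t)_y=\theta_{t,y}/2$. This parametrization is $1$-Lipschitz. Setting $\theta_{t,y_t}=-1/\sqrt T$ and all other coordinates to zero gives total surrogate loss $T-\sqrt T/2$. The learner's expected total regret is $T-T/K$. Hence $\mathbb E\mathcal R_T\ge\sqrt T/2-T/K$, which is $\Omega(K)$ for $K\ge4$ at $T=\lfloor K/4\rfloor^2$. ∎
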